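# Denoising Three-way Layouts That Are Sparse in an Unknown Penalty Basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shrinkage on a tensor product penalty basis reduces risk greatly when that basis represents the means economically. This paper asks how much of the reduction survives when the economical basis is unknown and computation is limited. Consider a $p\times p\times p$ layout with $N=p^3$ cells, independent homoscedastic Gaussian errors, and bounded signal-to-noise ratio. Suppose that, in some penalty basis, the means have at most $s$ nonzero coefficients, in arbitrary positions. Exhaustive search has vanishing risk if $s=o(N/\log N)$. We construct a polynomial-time estimator, requiring neither $s$ nor the error variance, whose risk is $O(\sqrt s/p)$ and so vanishes if $s=o(N^{2/3})$. Conversely, let $s\ge p$ and $0<\delta<1$. Under a prior that concentrates on these means, no polynomial in the data of degree at most $p^{\delta/40}$ improves on the order $\min\{1,\sqrt s/p\}$ by more than a factor $p^\delta$. If $s\ge p^{2+3\delta}$, such polynomials are asymptotically no better than a constant multiple of the data. The computational threshold is thus $N^{2/3}$ in the low-degree sense. The lower bound is not a statement about all polynomial-time algorithms.

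*Keywords and phrases:* Annihilator matrix, basis economy, oracle inequality, semidefinite programming, low-degree polynomials, cumulants of Haar matrices.

**1. Introduction.** The means of a multi-way layout can be estimated far better than by least squares if some tensor product basis represents them with few coefficients. In *Adaptively Denoising Discrete Two-way Layouts*, Beran generates such penalty bases from annihilator matrices and calls a basis economical when it has this property. His Theorem 3.1 gives the reduction in risk when an economical basis is known and the nonzero coefficients form a monotone pattern. His Theorem 2.1 lets the data choose the annihilators from a list whose length is small relative to the square root of the largest number of factor levels. Beyond this, the basis has to come from prior information.

Suppose we know only that an economical penalty basis exists. We know neither the annihilators nor the positions of the nonzero coefficients. Can economy still be exploited by a feasible computation?

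With two factors of $p$ levels each, the supposition is nearly empty. The singular value decomposition of the interaction matrix represents every array of means with at most $3p-2$ coefficients. Three factors is the first case in which the supposition remains a real restriction for $s$ much larger than $p$. For that case we obtain two results.

- A convex program adapts to all penalty bases and all sparsity patterns at once. For equal sides and bounded signal-to-noise ratio, its risk vanishes when the number $s$ of nonzero coefficients is $o(N^{2/3})$.
- For $s\ge p$, polynomial estimators of low degree cannot improve the exponent in this risk bound. When $s$ exceeds $N^{2/3}$ by a power of $N$, they gain nothing from economy, although exhaustive search can still have vanishing risk.

These results compare with earlier work as follows.

a) Donoho and Johnstone (1994) showed that the best basis in a finite library can be mimicked at a logarithmic cost, and Birgé and Massart (2001) developed the general theory of such model selection. Applied to all penalty bases, these methods call for an exponential search. Shakeri, Bajwa and Sarwate (2018) studied the statistical limits of learning Kronecker dictionaries from many independent arrays. Here there is one array.

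b) The efficient methods of Zhang and Xia (2018) and Kumar et al. (2025) exploit low Tucker rank. An array with $s\ge p$ nonzero coefficients can have full Tucker rank.

c) Such an array is also a sum of $s$ arrays of rank one, so the sum-of-squares nuclear norm is available (Barak and Moitra (2016), Foster and Risteski (2019)). A routine application of the certificate of Hopkins, Shi and Steurer (2015) gives risk of order $\sqrt s/p^{3/4}$, up to logarithms. This is the best efficient guarantee that I know how to extract from the literature, and it stops at $s\approx N^{1/2}$.

d) The lower bound uses the low-degree framework and the cumulant method of Schramm and Wein (2022). Kunisky, Moore and Wein (2024) developed cumulants for orthogonally invariant tensor problems. Auddy and Yuan (2025) found a related computational barrier in independent component analysis, where one basis is hidden and many samples are observed.

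**1.1. The model and economical bases.** Let a complete layout have $k$ factors with $p_1,\dots,p_k$ levels and $N=\prod_j p_j$ cells. The vectorized data are

$$y=m+\sigma\epsilon,\qquad \epsilon\sim\mathcal N(0,I_N).\tag{1.1}$$

The risk of an estimator is $R(\hat m,m)=N^{-1}E|\hat m-m|^2$. Throughout, $|\cdot|$ is the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_{\rm op}$ is the operator norm, and $\operatorname{ave}(m^2)=|m|^2/N$. The letter $C$ denotes an absolute constant whose value may change.

An annihilator for factor $j$ is a matrix $A_j$ that sends the constant unit vector $u_j$ to zero. The eigenvectors of $A_j'A_j$ form an orthogonal matrix $U_j$ with first column $u_j$. The associated penalty basis is $U=U_1\otimes\cdots\otimes U_k$. Every orthogonal $U_j$ with first column $u_j$ arises in this way, from $A_j=\operatorname{diag}(0,1,\dots,p_j-1)U_j'$. Define

$$\Theta(s,a)=\{m:\ \operatorname{ave}(m^2)\le a\sigma^2,\ \ U'm\text{ has at most }s\text{ nonzero entries for some penalty basis }U\}.\tag{1.2}$$

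**1.2. Summary of the risk bounds.** Take $k=3$, equal sides $p$, fixed $a$, and $s=\lceil p^\gamma\rceil$. The table gives risk divided by $\sigma^2$. Powers of $p$ are orders of magnitude, while $a/(1+a)$ is an exact limit.

| | Exhaustive search: upper bound on $\Theta(s,a)$ | Polynomial time: upper bound on $\Theta(s,a)$ | Degree at most $p^{\delta/40}$: lower bound on Bayes risk |
|---|---|---|---|
| $1\le\gamma\le2$ | $p^{-1}\log p$ | $p^{\gamma/2-1}$ | $p^{\gamma/2-1-\delta}$ |
| $2<\gamma<3$ | $p^{\gamma-3}\log p$ | $a/(1+a)$ | $a/(1+a)$, if $\delta<\gamma/2-1$ |

The prior in the last column gives $\Theta(s,a)$ probability at least $1-e^{-\sqrt p/2}$. The value $a/(1+a)$ is attained by the estimator $ay/(1+a)$, which makes no use of sparsity.

**1.3. Outline of the paper.** Section 2 defines the estimator and states its oracle inequality. Section 3 gives the benchmark set by exhaustive search and states the lower bounds. Section 4 proves the main theorems.

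**2. Defining the Estimator.** In this section $k=3$, the sides are arbitrary, and $p=\max\{p_1,p_2,p_3\}$. The estimator does not select a basis. It regards the data as $p_3$ two-way slices and fits one linear smoother common to all of them.

**2.1. Candidate smoothers and their norm.** A candidate smoother is any $p_1p_2\times p_1p_2$ matrix $\Pi$, and the corresponding fit is $(\Pi\otimes I_{p_3})y$. The smoother $V\otimes W$ maps a slice $X$ to $VXW'$. Taking infima over finite representations $\Pi=\sum_rV_r\otimes W_r$, define

$$\omega_1(\Pi)=\inf\Big\{\Big(\sum_r|W_r|^2\Big)^{1/2}:\sum_rV_r'V_r\preceq I\Big\},\qquad 
\omega_2(\Pi)=\inf\Big\{\Big(\sum_r|V_r|^2\Big)^{1/2}:\sum_rW_r'W_r\preceq I\Big\},$$

and

$$\omega(\Pi)=\max\{\omega_1(\Pi),\,\omega_2(\Pi),\,|\Pi|\}.\tag{2.1}$$

To see the purpose of this definition, let $\{v_i\}$ and $\{w_j\}$ be orthonormal bases for the first two factors, and let $T$ be any set of pairs $(i,j)$. The projection onto the span of the corresponding products is

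$$\Pi_T=\sum_iv_iv_i'\otimes\sum_{j:(i,j)\in T}w_jw_j'.$$

Since $\sum_i(v_iv_i')^2=I$, this representation gives $\omega_1(\Pi_T)\le(\#T)^{1/2}$. The same argument applies to $\omega_2$, and $|\Pi_T|^2=\#T$. Hence, whatever the bases,

$$\omega(\Pi_T)=(\#T)^{1/2}.\tag{2.2}$$

The function $\omega$ has a semidefinite representation. Define linear maps $\mathcal R$ and $\mathcal T$ by

$$\mathcal R(V\otimes W)=\operatorname{vec}(V)\operatorname{vec}(W)',\qquad \mathcal T(\operatorname{vec}(V)\operatorname{vec}(\tilde V)')=V'\tilde V.$$

For $t>0$, the inequality $\omega_1(\Pi)\le t$ holds if and only if there are $Z_1,Z_2$ with

$$\begin{pmatrix}Z_1&\mathcal R(\Pi)\\ \mathcal R(\Pi)'&Z_2\end{pmatrix}\succeq0,\qquad \mathcal T(Z_1)\preceq tI,\qquad \operatorname{tr}Z_2\le t.\tag{2.3}$$

Indeed, a block matrix is positive semidefinite exactly when it is a sum of outer squares of vectors $(t^{1/2}\operatorname{vec}V_r,\ t^{-1/2}\operatorname{vec}W_r)$, and the infimum is attained by compactness. There is a similar representation of $\omega_2$. It follows that $\omega$ is a norm.

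The map $\mathcal R$ is the rearrangement of Van Loan and Pitsianis (1993). Tsiligkaridis and Hero (2013) penalized its nuclear norm in covariance estimation. The operator inequalities in $\omega_1$ and $\omega_2$ are what allow us to avoid any condition on the singular values of the unfolded means.

**2.2. The estimator and its risk.** Let $C_0$ be a sufficiently large absolute constant. Let $\hat\Pi$ be a measurable choice that minimizes

$$|y-(\Pi\otimes I)y|^2+\lambda\,\omega(\Pi),\qquad \lambda=C_0|y|^2(p/N)^{1/2},\tag{2.4}$$

to within $|y|^2/N$. Define $\hat m=(\hat\Pi\otimes I)y$.

After scaling $y$ to unit length, (2.4) is a strictly feasible semidefinite program of polynomial size. Comparison with $\Pi=0$ bounds its variables polynomially. It can therefore be solved to the stated accuracy in time polynomial in $N$. No estimate of $\sigma^2$ is used, so replication is unnecessary.

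**THEOREM 2.1.** *Assume model (1.1) with $k=3$.*

*a) For every $m$, every penalty basis $U$, and every nonempty set $T$ of pairs $(i,j)$, the coefficients $\xi=U'm$ satisfy*

$$R(\hat m,m)\le\frac1N\sum_{(i,j)\notin T}\sum_l\xi_{ijl}^2+C\,[\sigma^2+\operatorname{ave}(m^2)]\Big(\frac{p\,\#T}{N}\Big)^{1/2}.\tag{2.5}$$

*b) For every $s\ge1$ and $a>0$,*

$$\sup_{m\in\Theta(s,a)}R(\hat m,m)\le C\sigma^2(1+a)(ps/N)^{1/2}.\tag{2.6}$$

*c) Let $R^*(m)$ be the smallest risk of $U\operatorname{diag}(f)U'y$ over all penalty bases $U$ and all $f\in[0,1]^N$. For every $m$,*

$$R(\hat m,m)\le C\,[\sigma^2+\operatorname{ave}(m^2)]\,\big[pR^*(m)/\sigma^2+p/N\big]^{1/2}.\tag{2.7}$$

For equal sides, the right side of (2.6) is $C\sigma^2(1+a)\sqrt s/p$. Part c compares $\hat m$ with an oracle that chooses both the annihilators and an unrestricted shrinkage array.

The comparison smoother $\Pi_T$ keeps all $p_3$ coefficients over each pair $(i,j)\in T$, so the construction ignores any economy in the third factor. The next section shows that, in the low-degree sense, nothing is lost in the exponent by doing so.

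**3. Limits on the Use of Basis Economy.** In this section $k\ge3$ is fixed and every factor has $p\ge2$ levels, so that $N=p^k$.

**3.1. Exhaustive search.** The following bound is a standard consequence of the methods cited in item a of the Introduction. It is included as a benchmark.

**THEOREM 3.1.** *For every $s$ and $a$ there is an estimator $\tilde m$ such that*

$$\sup_{m\in\Theta(s,a)}R(\tilde m,m)\le C_k\,\sigma^2(p^2+s)\log(N+a)/N,\tag{3.1}$$

*where $C_k$ depends only on $k$.*

PROOF. Let $h=(1+k\sqrt{aN})^{-1}$. The orthogonal group has an $h$-net in operator norm with at most $(3/h)^{p^2}$ elements. Consider the subspaces $\mathcal V$ spanned by $s$ columns of a Kronecker product of net elements. There are at most $(3/h)^{kp^2}N^s$ of them. Let $\tilde m$ be a point of their union closest to $y$.

Every $m\in\Theta(s,a)$ is within $\sigma$ of some $m_0$ in the union. The inequality $|\tilde m-m_0|^2\le2\langle y-m_0,\tilde m-m_0\rangle$ gives

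$$|\tilde m-m_0|\le2\sigma+2\sigma\max_{\mathcal V}|P_{\mathcal V}\epsilon|,$$

where $P_{\mathcal V}$ projects onto the span of $\mathcal V$ and $m_0$. The expected maximum of $J$ chi-squared variables with at most $s+1$ degrees of freedom is at most $C(s+\log J)$. This proves (3.1). $\square$

**3.2. Polynomial estimators.** An estimator has *degree at most $D$* if each component is a polynomial in $y$ of total degree at most $D$. Its coefficients are unrestricted and may depend on $\sigma$ and on the prior.

Let $n=p-1$. Let $\nu$ be a symmetric probability distribution on $[-L,L]$ with variance $\tau^2>0$. The prior $\mathcal P(\nu)$ generates $m=U\xi$ as follows.

- For each factor, $U_j=(u_j,F_jO_j)$. The columns of $F_j$ are $n$ fixed orthonormal contrasts, and $O_1,\dots,O_k$ are independent Haar orthogonal matrices of order $n$.
- The $n^k$ coefficients $\xi_\alpha/\sigma$ of the highest-order interaction are independent with law $\nu$, and independent of the bases. The remaining coefficients are zero.

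Put

$$\rho=\tau^2/L^2,\qquad \theta=\tau^2L^2/n.\tag{3.2}$$

**THEOREM 3.2.** *Suppose that $2\rho n^{k-1}\ge1$, and let the integer $D\ge1$ satisfy $16D\le n$ and $(8D)^{16(k+1)}\theta\le1$. Under $\mathcal P(\nu)$, every estimator of degree at most $D$ has Bayes risk at least*

$$\sigma^2\Big(\frac np\Big)^k\Big[\frac{\tau^2}{1+\tau^2}-\theta n^{2-k}\Big].\tag{3.3}$$

The first term is the risk of the best linear rule. It depends on $\nu$ only through its variance. Thus, when $\theta$ is small, hiding the basis makes sparsity and every other feature of $\nu$ useless to these estimators. Taking $\nu$ to be a three-point law gives the counterpart of Theorem 2.1.

**THEOREM 3.3.** *Fix $a>0$ and $0<\delta<1$. For $p\le s\le N$, let*

$$t=\min\{a,\ p^{-\delta}(ps/N)^{1/2}\}.\tag{3.4}$$

*For all large $p$ there is a law $\nu$ with the following properties.*

*a) The prior $\mathcal P(\nu)$ gives $\Theta(s,a)$ probability at least $1-e^{-\sqrt p/2}$.*

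*b) Every estimator of degree at most $p^{\delta/(10(k+1))}$ has Bayes risk at least $(1-o(1))\,\sigma^2t/(1+t)$ as $p\to\infty$, uniformly in $s$.*

*In particular, if $s\ge p^{k-1+3\delta}$, the lower bound is $(1-o(1))\,\sigma^2a/(1+a)$.*

For $k=3$, this matches (2.6) within a factor of order $p^\delta$ throughout $p\le s\le p^2$. For $s\ge p^{2+3\delta}$, it equals the asymptotic minimax risk of Pinsker (1980) over the whole ball $\operatorname{ave}(m^2)\le a\sigma^2$, where no economy is assumed.

The obstruction is not a lack of information. The law $\nu$ constructed in the proof has $L^2\le2aN/s$. By part a, the estimator of Theorem 3.1, projected onto the ball, therefore satisfies (3.1) in Bayes risk too, up to a negligible term.

Nor are polynomials unable to exploit sparsity under this prior. Suppose that $t=a$, $s=o(N)$, and the basis is revealed. The cubic rule that replaces each entry $z$ of $U'y$ by $z^3/(\sigma L)^2$ has Bayes risk $O(\sigma^2(\rho+L^{-4}))$, which tends to zero.

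**3.3. Scope of the results.** Low-degree lower bounds are a standard form of evidence for computational hardness. Wein (2025) surveys their successes and limitations. They do not exclude every efficient algorithm, and we do not claim that $\hat m$ is itself a polynomial of low degree. We also make no claim of sharpness for $s<p$, or for the dependence of (2.6) on $a$.

For $k>3$, one may merge the factors into three nearly equal groups and apply Theorem 2.1. For fixed $a$, the risk then vanishes when $s=o(p^{\lfloor2k/3\rfloor})$. Theorem 3.3 places a barrier at exponent $k-1$. The two exponents agree for $k=3$, and the threshold for larger $k$ is left open.

**4. Multiparametric Risk Bounds.** By scaling, take $\sigma=1$. The proof of Theorem 2.1 requires two lemmas. The first is a real version of an inequality of Haagerup and Thorbjørnsen (1999). Its proof uses the pairing argument found there and in Buchholz (2001).

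**LEMMA 4.1.** *Let $G_l$ be independent standard Gaussian matrices of a common size, and let $B_l$ be fixed matrices of a common size, all with at most $p$ rows and columns. If $\sum_lB_lB_l'\preceq\beta^2I$ and $\sum_lB_l'B_l\preceq\beta^2I$, then $\Psi=\sum_lG_l\otimes B_l$ satisfies*

$$\big(E\|\Psi\|_{\rm op}^{2p}\big)^{1/(2p)}\le C\beta\sqrt p.$$

PROOF. Enlarge all matrices to order $p$, using independent Gaussian entries for $G_l$ and zeros for $B_l$. This cannot decrease $\|\Psi\|_{\rm op}$. By Wick's formula,

$$E\operatorname{tr}(\Psi\Psi')^p=\sum_\pi w(\pi)\operatorname{tr}\sum_{l\sim\pi}B_{l_1}B_{l_2}'\cdots B_{l_{2p-1}}B_{l_{2p}}'.$$

Here $\pi$ ranges over pairings of $\{1,\dots,2p\}$, and $l\sim\pi$ means that paired indices are equal. The weights $w(\pi)$ are nonnegative and sum to $E\operatorname{tr}(G_1G_1')^p$.

Read the product from right to left, and write $\tilde B_l$ for $B_l$ or $B_l'$ as appropriate. At the first member of a pair, apply the map $x\mapsto\sum_l\tilde B_lx\otimes e_l$, which stores $l$ in a new tensor factor. At the second member, apply $x\otimes e_l\mapsto\tilde B_lx$, which removes that factor. Each map acts as the identity on the other stored factors and has norm at most $\beta$. Their composition is the inner sum, whose trace is therefore at most $p\beta^{2p}$ in absolute value.

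Hence $E\|\Psi\|_{\rm op}^{2p}\le p^2\beta^{2p}E\|G_1\|_{\rm op}^{2p}$. Gaussian concentration and $E\|G_1\|_{\rm op}\le2\sqrt p$ give $E\|G_1\|_{\rm op}^{2p}\le(C\sqrt p)^{2p}$. $\square$

The second lemma is the main step. It divides the array into a part controlled through rows and a part controlled through columns, in the spirit of Lust-Piquard and Pisier (1991).

**LEMMA 4.2.** *If $x\in\mathbb R^N$ is fixed and $g\sim\mathcal N(0,I_N)$, then*

$$\Big\|\sup_{\omega(\Pi)\le1}|\langle g,(\Pi\otimes I)x\rangle|\Big\|_{L^{2p}}\le C\sqrt p\,|x|.\tag{4.1}$$

PROOF. Assume $|x|=1$. Let $X_l$ and $G_l$ be the $p_1\times p_2$ slices of $x$ and $g$. The matrices

$$\Gamma_1=\sum_lX_lX_l'+I/p_1,\qquad \Gamma_2=\sum_lX_l'X_l+I/p_2$$

are positive definite and have trace 2. For integer $i$, let $P_i$ and $Q_i$ be their respective spectral projections for the interval $[2^i,2^{i+1})$. Write $x=\dot x+\ddot x$, with slices

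$$\dot X_l=\sum_{j\le i}P_iX_lQ_j,\qquad \ddot X_l=\sum_{j>i}P_iX_lQ_j.$$

The two parts are orthogonal, so each has norm at most one.

Let $\Gamma=\Gamma_1+\sum_l\dot X_l\dot X_l'$ and $B_l=\Gamma^{-1/2}\dot X_l$. Then $\operatorname{tr}\Gamma\le3$ and $\sum_lB_lB_l'\preceq I$. Moreover $\Gamma^{-1}\preceq\Gamma_1^{-1}\preceq\sum_i2^{-i}P_i$. With $\bar Q_i=\sum_{j\le i}Q_j$, it follows that

$$\sum_lB_l'B_l\preceq\sum_i2^{-i}\bar Q_i\Big(\sum_lX_l'P_iX_l\Big)\bar Q_i\preceq\sum_i2^{-i}\bar Q_i\Gamma_2\bar Q_i\preceq\sum_jQ_j\sum_{i\ge j}2^{j+1-i}=4I.\tag{4.2}$$

Thus Lemma 4.1 applies to $\Psi=\sum_lG_l\otimes B_l$ with $\beta=2$. The map $H\mapsto\sum_lG_l'HB_l$ has norm $\|\Psi\|_{\rm op}$ with respect to the Euclidean norms.

Suppose that $\Pi=\sum_rV_r\otimes W_r$ and $\sum_rV_r'V_r\preceq I$. Then $\sum_r|V_r\Gamma^{1/2}|^2\le\operatorname{tr}\Gamma\le3$. By the Cauchy–Schwarz inequality,

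$$|\langle g,(\Pi\otimes I)\dot x\rangle|=\Big|\sum_r\Big\langle W_r,\sum_lG_l'(V_r\Gamma^{1/2})B_l\Big\rangle\Big|\le\sqrt3\,\|\Psi\|_{\rm op}\Big(\sum_r|W_r|^2\Big)^{1/2}.$$

Taking the infimum over representations bounds the left side by $\sqrt3\,\|\Psi\|_{\rm op}\,\omega_1(\Pi)$. Interchanging the first two factors gives the same kind of bound for $\ddot x$ in terms of $\omega_2(\Pi)$. The strict inequality $j>i$ only shortens the geometric series in (4.2). Lemma 4.1 now gives (4.1). $\square$

PROOF OF THEOREM 2.1. *Part a.* Write $\bar\Pi=\Pi\otimes I$, $v=E|y|^2=|m|^2+N$, and

$$Z=\sup_{\omega(\Pi)\le1}|\langle\epsilon,\bar\Pi y\rangle|.$$

We bound the three terms in

$$\langle\epsilon,\bar\Pi y\rangle=\langle\epsilon,\bar\Pi m\rangle+(\epsilon'\bar\Pi\epsilon-\operatorname{tr}\bar\Pi)+\operatorname{tr}\bar\Pi.$$

Lemma 4.2 handles the first term. The third is at most $p_3(p_1p_2)^{1/2}|\Pi|\le(pN)^{1/2}$ in absolute value.

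For the second, let $\tilde\epsilon$ be an independent copy of $\epsilon$. The vectors $g=(\epsilon+\tilde\epsilon)/\sqrt2$ and $\tilde g=(\epsilon-\tilde\epsilon)/\sqrt2$ are independent standard Gaussian, and

$$\epsilon'\bar\Pi\epsilon-\operatorname{tr}\bar\Pi=E[g'\bar\Pi\tilde g+\tilde g'\bar\Pi g\mid\epsilon].$$

Apply Jensen's inequality and then Lemma 4.2 conditionally. The supremum of the second term has $L^{2p}$ norm at most $C\sqrt p\,\||g|\|_{L^{2p}}\le C(pN)^{1/2}$. Since $v\ge N$, we conclude that

$$\|Z\|_{L^{2p}}\le C_1(pv)^{1/2}\le C_1v(p/N)^{1/2}\tag{4.3}$$

for an absolute constant $C_1$.

Fix $C_0\ge4eC_1$. By Markov's inequality, $Z\le eC_1v(p/N)^{1/2}$ except with probability $e^{-2p}$. Also

$$Ee^{-|y|^2/4}=(3/2)^{-N/2}e^{-|m|^2/6}\le e^{-v/6},$$

so $|y|^2\ge v/2$ except with probability $e^{-v/24}$. The event $\Omega=\{2Z\le\lambda\}$ therefore satisfies $P(\Omega^c)\le2e^{-p/24}$.

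For every $\Pi$,

$$|y-\bar\Pi y|^2=|m-\bar\Pi y|^2-2\langle\epsilon,\bar\Pi y\rangle+|\epsilon|^2+2\langle\epsilon,m\rangle.$$

Compare $\hat\Pi$ in (2.4) with the projection $\Pi_T$ built from $U_1$ and $U_2$. This gives

$$|\hat m-m|^2\le|\bar\Pi_Ty-m|^2+(2Z-\lambda)\,\omega(\hat\Pi)+(2Z+\lambda)\,\omega(\Pi_T)+|y|^2/N.$$

On $\Omega$, by (2.2), the two middle terms sum to at most $2\lambda(\#T)^{1/2}$. The expectation of this bound is $2C_0v(p\,\#T/N)^{1/2}$. The last term has expectation $v/N$. Furthermore,

$$E|\bar\Pi_Ty-m|^2=\sum_{(i,j)\notin T}\sum_l\xi_{ijl}^2+p_3\,\#T,$$

and $p_3\,\#T\le\min\{N,p\,\#T\}\le v(p\,\#T/N)^{1/2}$.

On $\Omega^c$, comparison with $\Pi=0$ gives $|\hat m-m|\le\sqrt2|y|+|\epsilon|$. The fourth moment of this bound is at most $Cv^2$. So $\Omega^c$ contributes at most $Cve^{-p/48}$ to $E|\hat m-m|^2$. This is at most $Cv(p/N)^{1/2}$ because $N\le p^3$. Division by $N$ proves (2.5).

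*Part b.* Let $T$ be the set of pairs $(i,j)$ that occur in the support of $\xi$. If $\xi=0$, take any single pair.

*Part c.* For a basis attaining $R^*(m)$,

$$NR^*(m)=\sum_\alpha\frac{\xi_\alpha^2}{1+\xi_\alpha^2}\ge\frac12\sum_\alpha\min\{\xi_\alpha^2,1\}.$$

Let $T$ consist of $(1,1)$ and the pairs $(i,j)$ for which some $\xi_{ijl}^2$ exceeds one. Then $\#T\le2NR^*(m)+1$, and the first term in (2.5) is at most $2R^*(m)$. Since $R^*(m)\le1$, (2.7) follows. $\square$

Proving Theorem 3.2 also requires two lemmas. The first is the cumulant bound of Schramm and Wein (2022), applied to the residual from the best linear rule. Centering at that rule is what yields the exact constant.

**LEMMA 4.3.** *Let $x$ be a bounded random vector in $\mathbb R^q$ with mean zero, covariance $\tau^2I$, and cumulant tensors $K_d$. Let $y=x+\epsilon$, where $\epsilon$ is standard Gaussian and independent of $x$. Every polynomial map $\phi$ of degree at most $D$, where $D\ge1$, satisfies*

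$$E|\phi(y)-x|^2\ge\frac{q\tau^2}{1+\tau^2}-\sum_{d=3}^{D+1}\frac{|K_d|^2}{(d-1)!}.\tag{4.4}$$

PROOF. Put $f=\tau^2/(1+\tau^2)$ and $\zeta=x-fy=(1-f)x-f\epsilon$. Then $E|\zeta|^2=qf$. Write $\phi(y)=fy+h(y)$ and $H_r=E\nabla^rh(y)$, a tensor of order $r+1$. Jensen's inequality and the Hermite expansion in $\epsilon$ give

$$E|h(y)|^2\ge E\big|E[h(y)\mid\epsilon]\big|^2=\sum_{r=0}^D|H_r|^2/r!.$$

Gaussian integration by parts gives $E\langle\epsilon,h(y)\rangle=\operatorname{tr}H_1$. The corresponding identity for $x$ is

$$E\langle x,h(y)\rangle=\sum_{r=0}^D\langle K_{r+1},H_r\rangle/r!.$$

To verify it, let $M(u)=Ee^{\langle u,x\rangle}$ and compare Taylor coefficients in $\nabla M=M\nabla\log M$. This proves the identity for polynomials in $x$, and we apply it conditionally on $\epsilon$.

Because $K_1=0$ and $(1-f)K_2=fI$, the terms with $r\le1$ cancel from $E\langle\zeta,h(y)\rangle$. Therefore

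$$E|h(y)-\zeta|^2\ge qf+\sum_{r=2}^D\frac{|H_r|^2-2(1-f)\langle K_{r+1},H_r\rangle}{r!}.$$

Each numerator is at least $-|K_{r+1}|^2$. $\square$

For an orthogonal matrix $O$ with columns $o_1,\dots,o_n$, let $S_r(O)=\sum_co_c^{\otimes r}$. The joint cumulant $\kappa$ of random tensors is the tensor whose entries are the joint cumulants of their entries.

The next proof is related to the path expansions of Collins and Matsumoto (2017). Collins and Śniady (2006) treat the asymptotics of Haar integrals of fixed order. Here we need a bound in which the order may grow.

**LEMMA 4.4.** *Let $O$ be Haar orthogonal of order $n$. Let $r_1,\dots,r_b$ be positive even integers with sum $d$, where $8d\le n$. Then*

$$|\kappa(S_{r_1}(O),\dots,S_{r_b}(O))|\le(4d)^d\,n^{1-d/4}.\tag{4.5}$$

PROOF. *First step: a recursion.* Let $\partial_{ic}=\partial/\partial O_{ic}$, and let

$$\mathcal D_{ij}=\sum_{c'}(O_{jc'}\partial_{ic'}-O_{ic'}\partial_{jc'})$$

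be the generator of rotations of rows $i$ and $j$. Invariance gives $\sum_jE\,\mathcal D_{ij}(O_{jc}F)=0$ for every polynomial $F$. By the product rule and $O'O=I$,

$$(n-1)E[O_{ic}F]=E\Big[\partial_{ic}F-\sum_{j,c'}O_{ic'}O_{jc}\,\partial_{jc'}F\Big].\tag{4.6}$$

Consider a moment $E\prod_\ell O_{i_\ell c_\ell}$ with $d$ ordered factors, which we call *legs*. Apply (4.6) with the smallest leg as $O_{ic}$. The result is a sum over a second leg and over two kinds of move.

- A *join* has weight $1/(n-1)$. It requires the two legs to have equal row labels and equal column labels, and it removes both legs.
- A *swap* has weight $-1/(n-1)$. It exchanges the row labels of the two legs and removes neither.

Iterate, always using the smallest remaining leg. A *history* is a finite sequence of moves that removes all legs. After $J$ moves, the unfinished terms total at most $[2d/(n-1)]^J$ in absolute value. The moment is therefore an absolutely convergent sum over histories.

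*Second step: summing the column labels.* In $S_{r_1}\otimes\cdots\otimes S_{r_b}$, the legs form $b$ groups, which we call *vertices*. The legs of a vertex share one column label, which is summed from 1 to $n$.

For a history $h$, let $w(h)$ be its number of swaps. Let $c(h)$ be the number of connected components of the graph on the vertices whose edges are the joins. The sum over column labels equals $n^{c(h)}$.

Swaps only permute row labels. Hence the conditions on the original row labels say that they agree along some perfect matching of the legs. Let $\Delta_h$ be the indicator tensor of these conditions. It has $n^{d/2}$ entries equal to one, so $|\Delta_h|=n^{d/4}$. We have shown that

$$E[S_{r_1}\otimes\cdots\otimes S_{r_b}]=\sum_h(-1)^{w(h)}(n-1)^{-d/2-w(h)}\,n^{c(h)}\,\Delta_h.\tag{4.7}$$

The same formula holds for each subset of the vertices, with the inherited order of legs.

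*Third step: connected histories.* Call $h$ connected if its joins and swaps together connect all the vertices. Any history restricts to a connected history on each component of this larger graph.

Conversely, connected histories on the blocks of a partition of the vertices can be interleaved in exactly one way. At each stage, the next move must come from the block containing the smallest remaining leg. Under this bijection, $w$ and $c$ are additive and $\Delta_h$ is a tensor product.

Thus (4.7) is a sum over partitions of products of sums over connected histories. The moment–cumulant relations determine the cumulants uniquely. So the cumulant in (4.5) is the sum (4.7) restricted to connected histories.

*Fourth step: counting.* A connected history has $c(h)\le\min\{b,w(h)+1\}$. There are at most $(2d)^{d/2+w}$ histories with $w$ swaps. Using $n-1\ge n/2$, we bound the norm of the cumulant by

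$$n^{1-d/4}(4d)^{d/2}\sum_{w\ge0}(4d)^w\,n^{\min\{b-1-w,\,0\}}.$$

The terms with $w\le b-1$ sum to at most $2(4d)^{b-1}$. Because $4d/n\le1/2$, the others sum to at most $(4d)^{b-1}$. Finally, $3(4d)^{b-1}\le(4d)^b\le(4d)^{d/2}$. $\square$

PROOF OF THEOREM 3.2. Outside the highest-order interaction space, the data are pure noise, independent of everything else. Conditional on that noise, an estimator of degree at most $D$ remains a polynomial of degree at most $D$ in the other coordinates. Discarding the loss outside the interaction space, we may apply Lemma 4.3 with

$$q=n^k,\qquad x=(O_1\otimes\cdots\otimes O_k)\xi,$$

where $\xi$ now has independent entries with law $\nu$. It remains to bound $K_d$ for $3\le d\le D+1$. Note that $8d\le16D\le n$.

Let $\chi_r$ be the $r$-th cumulant of $\nu$. It vanishes for odd $r$. Every moment of $\nu$ of positive order $r$ is at most $\rho L^r$ in absolute value, and $\rho\le1$. In the expression of $\chi_r$ through moments, the absolute coefficients sum to at most the number of ordered partitions of $r$ objects. Hence

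$$|\chi_r|\le r^r\rho L^r.\tag{4.8}$$

Given the bases, the $r$-th cumulant tensor of $x$ is $\chi_rY_r$, where, up to the order of indices,

$$Y_r=S_r(O_1)\otimes\cdots\otimes S_r(O_k).$$

By the law of total cumulance (Brillinger (1969)), $K_d$ is a sum over the partitions of $\{1,\dots,d\}$. A partition with block sizes $r_1,\dots,r_b$ contributes a rearrangement of

$$\chi_{r_1}\cdots\chi_{r_b}\,\kappa(Y_{r_1},\dots,Y_{r_b}).\tag{4.9}$$

Orthogonality makes $S_2(O_j)=I$, so $Y_2$ is constant. A joint cumulant of two or more variables vanishes if one of them is constant. For $d\ge3$, therefore, only partitions whose blocks all have even size at least four contribute. In particular, $K_3=0$ and $b\le d/4$.

The $O_j$ are independent. The formula of Leonov and Shiryaev (1959) for cumulants of products gives

$$\kappa(Y_{r_1},\dots,Y_{r_b})=\sum_{\pi_1,\dots,\pi_k}\ \bigotimes_{j=1}^k\ \bigotimes_{B\in\pi_j}\kappa\big(S_{r_i}(O_j):i\in B\big).\tag{4.10}$$

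The sum is over $k$-tuples of partitions of $\{1,\dots,b\}$ whose blocks together connect that set. A spanning forest for $\pi_j$ has $b-\#\pi_j$ edges. Connectedness therefore requires $\sum_j(b-\#\pi_j)\ge b-1$, or

$$\sum_j\#\pi_j\le(k-1)b+1.$$

By Lemma 4.4, each term in (4.10) has norm at most $(4d)^{kd}n^{(k-1)b+1-kd/4}$.

There are at most $d^{kd}$ terms in (4.10) and at most $d^d$ partitions in (4.9). By (4.8), $|\chi_{r_1}\cdots\chi_{r_b}|\le d^d\rho^bL^d$. Also $(\rho n^{k-1})^b\le(2\rho n^{k-1})^{d/4}$, because $2\rho n^{k-1}\ge1$. Since $\rho L^4/n=\theta$, these bounds combine to give

$$|K_d|\le d^{(k+2)d}(4d)^{kd}\,n\,(2\theta)^{d/4}\le(4d)^{(2k+2)d}\,n\,\theta^{d/4}.\tag{4.11}$$

The hypothesis on $D$ implies $(4d)^{4k+4}\le\theta^{-1/4}$ and $\theta\le1$. Thus $|K_d|^2\le n^2\theta^{d/4}\le n^2\theta$ for $4\le d\le D+1$. The sum in (4.4) is at most $n^2\theta$. Division by $N=p^k$ proves (3.3). $\square$

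PROOF OF THEOREM 3.3. Let $\eta=p^{-1/4}$ and $s_0=\min\{s,n^k\}$. Set

$$\rho=(1-\eta)s_0/n^k,\qquad \tau^2=(1-\eta)t,\qquad L^2=\tau^2/\rho.$$

Let $\nu$ put mass $\rho/2$ at each of $\pm L$ and the remaining mass at zero. For large $p$, uniformly in $s$,

$$s_0\ge p,\qquad \rho n^k\ge s/2,\qquad \rho\ge(1-\eta)s/N.\tag{4.12}$$

*Part a.* The number of nonzero coefficients is binomial with mean $(1-\eta)s_0$. By Bernstein's inequality, it exceeds $s_0$ with probability at most $e^{-\eta^2s_0/2}\le e^{-\sqrt p/2}$. When it does not, $|m|^2\le s_0L^2=tn^k\le aN$, so $m\in\Theta(s,a)$.

*Part b.* By (4.12), $2\rho n^{k-1}\ge s/n\ge1$. By (3.4) and (4.12),

$$\theta=\frac{\tau^4}{\rho n}\le2p^{-2\delta}.$$

For $D=\lfloor p^{\delta/(10(k+1))}\rfloor$, it follows that $(8D)^{16(k+1)}\theta=O(p^{-2\delta/5})$. Also $16D\le n$ for large $p$. So Theorem 3.2 applies. Its error term satisfies

$$\frac{\theta n^{2-k}}{\tau^2}=\frac{\tau^2n}{\rho n^k}\le\frac{2tp}s\le2\Big(\frac{p^3}{sN}\Big)^{1/2}\le2p^{-1/2},$$

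because $s\ge p$ and $N\ge p^3$. Since $\tau^2\le a$, $\eta\to0$, and $(n/p)^k\to1$, the bound (3.3) is $(1-o(1))\,t/(1+t)$.

Finally, if $s\ge p^{k-1+3\delta}$, then $p^{-\delta}(ps/N)^{1/2}\ge p^{\delta/2}$. Hence $t=a$ for large $p$. $\square$

**REFERENCES**

Auddy, A. and Yuan, M. (2025). Large-dimensional independent component analysis: statistical optimality and computational tractability. *Ann. Statist.* **53**.

Barak, B. and Moitra, A. (2016). Noisy tensor completion via the sum-of-squares hierarchy. *Proc. COLT.* arXiv:1501.06521.

Beran, R. Adaptively denoising discrete two-way layouts. Manuscript, Department of Statistics, University of California, Davis.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* **3**, 203–268.

Brillinger, D. R. (1969). The calculation of cumulants via conditioning. *Ann. Inst. Statist. Math.* **21**, 215–218.

Buchholz, A. (2001). Operator Khintchine inequality in non-commutative probability. *Math. Ann.* **319**, 1–16.

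Collins, B. and Matsumoto, S. (2017). Weingarten calculus via orthogonality relations: new applications. *ALEA* **14**, 631–656.

Collins, B. and Śniady, P. (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.* **264**, 773–795.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal denoising in an orthonormal basis chosen from a library of bases. *C. R. Acad. Sci. Paris Sér. I* **319**, 1317–1322.

Foster, D. J. and Risteski, A. (2019). Sum-of-squares meets square loss: fast rates for agnostic tensor completion. *Proc. COLT.* arXiv:1905.13283.

Haagerup, U. and Thorbjørnsen, S. (1999). Random matrices and K-theory for exact C\*-algebras. *Doc. Math.* **4**, 341–450.

Hopkins, S. B., Shi, J. and Steurer, D. (2015). Tensor principal component analysis via sum-of-squares proofs. *Proc. COLT.* arXiv:1507.03269.

Kumar, S., Luo, X., Xu, H., Madrid Padilla, C. M., Madrid Padilla, O. H. and Wang, D. (2025). Optimal bias-variance tradeoff in matrix and tensor estimation. arXiv:2509.17382.

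Kunisky, D., Moore, C. and Wein, A. S. (2024). Tensor cumulants for statistical inference on invariant distributions. *Proc. FOCS.*

Leonov, V. P. and Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. *Theory Probab. Appl.* **4**, 319–329.

Lust-Piquard, F. and Pisier, G. (1991). Non commutative Khintchine and Paley inequalities. *Ark. Mat.* **29**, 241–260.

Pinsker, M. S. (1980). Optimal filtration of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16**, 120–133.

Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* **50**, 1833–1858.

Shakeri, Z., Bajwa, W. U. and Sarwate, A. D. (2018). Minimax lower bounds on dictionary learning for tensor data. *IEEE Trans. Inform. Theory* **64**, 2706–2726.

Tsiligkaridis, T. and Hero, A. O. (2013). Covariance estimation in high dimensions via Kronecker product expansions. *IEEE Trans. Signal Process.* **61**, 5347–5360.

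Van Loan, C. F. and Pitsianis, N. (1993). Approximation with Kronecker products. In *Linear Algebra for Large Scale and Real-Time Applications*, 293–314. Kluwer.

Wein, A. S. (2025). Computational complexity of statistics: new insights from low-degree polynomials. arXiv preprint.

Zhang, A. and Xia, D. (2018). Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory* **64**, 7311–7338.
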